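# GENERATING ALL MINIMAL HORN EXTENSIONS OF A PARTIALLY DEFINED BOOLEAN FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal Horn extension of a partially defined Boolean function $(T,F)$, $T,F\subseteq\{0,1\}^n$, is a Horn function that is true on $T$ and false on $F$, and whose set of true vectors is inclusion-minimal subject to these conditions. Makino, Hatanaka, and Ibaraki computed one such extension in $O(n|T|(|F|+n|T|^2))$ time and asked whether all of them can be generated in polynomial total time. We answer this question affirmatively for every $(T,F)$. Our algorithm runs in incremental polynomial time: within $O(n|T||F|+k^2n^2|T|^3)$ steps it has either produced $k$ minimal Horn extensions or produced all of them and halted. With a larger polynomial time bound, the generation can also be done in polynomial space. In addition, we reduce the time for finding one minimal Horn extension to $O(n|T|(|F|+|T|))$. Under the orthogonal vectors hypothesis, the exponent 2 of $|T|+|F|$ in this bound cannot be lowered.

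**Key words.** partially defined Boolean function, Horn function, minimal extension, enumeration, incremental polynomial time

**AMS subject classifications.** 68Q25, 68R05, 68T01

## 1. Introduction

A basic task in learning from data is to explain a set $T$ of positive observations and a disjoint set $F$ of negative observations by a Boolean function of a prescribed form. The pair $(T,F)$, where $T,F\subseteq\{0,1\}^n$, is a *partially defined Boolean function* (pdBf), and a function that is true on $T$ and false on $F$ is an *extension* of it. Horn extensions are attractive because they can be read as systems of rules, on which inference takes linear time [7].

The data rarely determine a Horn extension. The most cautious explanations are the *minimal* ones, whose sets of true vectors are inclusion-minimal. Every Horn extension lies above one of them, and so their list describes the whole lower boundary of the consistent hypotheses. This list can be exponentially long, and the cost of producing it must be measured against its length.

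Boros, Ibaraki, and Makino [3] showed that the existence of a Horn extension is decidable in polynomial time. Makino, Hatanaka, and Ibaraki [14] then gave polynomial algorithms for testing minimality, for testing whether the minimal Horn extension is unique, and for computing one. The last of these takes $O(n|T|(|F|+n|T|^2))$ time [14, Theorem 5.2]. They left open whether all minimal Horn extensions can be generated in polynomial total time [14, sections 1 and 7]. We are not aware of later progress on either the bound or the question.

Results on neighboring problems point in both directions. The extensions that are 1-decision lists can be generated with polynomial delay [8]. On the other hand, unless P = NP, there is no polynomial total time algorithm for the maximal models of a Horn formula [12], for the maximal consistent closed sets of an implicational base [17], or for the maximal satisfiable subformulas of a Horn formula [6]. Our problem asks for maximal intersection-closed families of vectors, as does the Horn core problem studied in [11]. There, however, the permitted vectors are listed in the input, whereas we have $2^n-|T|$ permitted vectors.

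After the preliminaries in section 2, we show in section 3 that one minimal Horn extension can be computed in $O(n|T|(|F|+|T|))$ time. This removes a factor $n|T|$ from the second term of the bound in [14]. Section 4 contains the main result: $k$ minimal Horn extensions, or all of them if there are fewer, can be generated in $O(n|T||F|+k^2n^2|T|^3)$ time. Section 5 obtains incremental polynomial time and polynomial space simultaneously. Section 6 records some limits. We do not obtain polynomial delay in general.

The generation algorithm moves between extensions by making one vector false and repairing the result. This scheme comes from the generation of maximal independent sets [10, 13, 19], and our measure of progress is in the spirit of proximity search [5]. The obstacle here is that the vector has to be chosen among $2^n$ possibilities. We construct a list of choices that always contains a useful one. We have no polynomial bound on its length, but we prove that different entries lead to different minimal extensions, so that the work can be charged to the output. Charging of this kind was used for hereditary graph properties in [4]. The new ingredients are the list itself and the lemmas showing that it is complete and free of repetitions.

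## 2. Preliminaries

We identify a vector with the set of its 1-coordinates, a subset of $V=\{1,\dots,n\}$, and write $X+j$ for $X\cup\{j\}$. A function is Horn if and only if its family of false sets is closed under pairwise intersection [16]. Members of $T$ are called *examples*, and we put $t=|T|$.

The set $V$ can be added to or deleted from any intersection-closed family without destroying that property. Hence, if $V\in T$, it suffices to solve the problem for $(T\setminus\{V\},F)$ and append the term $x_1\cdots x_n$ to each answer. If $T=\emptyset$, the only answer is the constant 0. We therefore assume $V\notin T$ and $t\ge1$.

For a family $G$ of sets, let $\mathrm{cl}_G(X)$ be the intersection of $V$ and all members of $G$ containing $X$. We call $G$ *admissible* if $F\subseteq G$ and $\mathrm{cl}_G(a)\ne a$ for all $a\in T$. Equivalently, $G$ contains $F$ and no example is an intersection of members of $G$. If $G$ is admissible, then

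$$
G\cup\{X\}\text{ is admissible}\iff X\cap \mathrm{cl}_G(b)\ne b\text{ for all }b\in T. \tag{2.1}
$$

A *solution* is an inclusion-maximal admissible family. A solution contains $V$ and is closed under intersection. Thus the solutions are exactly the families of false sets of the minimal Horn extensions, and one exists if and only if $F$ is admissible. The number of solutions is denoted by $N$.

A set $X$ *satisfies* the rule $a\to B$ if $a\not\subseteq X$ or $B\subseteq X$. We write $a\to j$ when $B=\{j\}$. The family $\mathrm{Mod}(\Sigma)$ of sets satisfying all rules in $\Sigma$ contains $V$ and is closed under intersection. The first lemma is a form of [14, Lemma 5.1].

**Lemma 2.1.** *Let $M$ be a solution, and choose any $j_a\in\mathrm{cl}_M(a)\setminus a$ for each $a\in T$. Then $M=\mathrm{Mod}(\{a\to j_a\mid a\in T\})$. In particular, $X\in M$ if and only if $\mathrm{cl}_M(a)\subseteq X$ for every example $a\subseteq X$.*

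*Proof.* The family defined by these rules contains $M$, is closed under intersection, and contains no example. It is therefore admissible, and equals $M$ by maximality. The second statement follows. $\square$

We call the sets $\mathrm{cl}_M(a)$, $a\in T$, the *anchors* of $M$, and store $M$ as the list $(\mathrm{cl}_M(a))_{a\in T}$. Membership in $M$ can then be tested in $O(nt)$ time. The corresponding extension is output as the Horn DNF $\bigvee_{a\in T}(\bigwedge_{i\in a}x_i)\bar x_{j_a}$. Lemma 2.1 also gives $N\le n^t$.

The next lemma says that a solution cannot be improved locally.

**Lemma 2.2.** *Let $M,M'$ be solutions, and let $\mathcal D$ be a family closed under taking subsets. Suppose that every anchor of $M$ lying in $\mathcal D$ belongs to $M'$. Then*

(i) *$\mathrm{cl}_{M'}(a)=\mathrm{cl}_M(a)$ for every example $a$ with $\mathrm{cl}_M(a)\in\mathcal D$;*

(ii) *$M\cap\mathcal D\subseteq M'$.*

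*In particular, $M$ is the only solution containing all anchors of $M$.*

*Proof.* Let $\Sigma$ contain, for each example $a$, the rule $a\to\mathrm{cl}_{M'}(a)$ if $\mathrm{cl}_M(a)\in\mathcal D$, and the rule $a\to\mathrm{cl}_M(a)$ otherwise. In the first case the hypothesis gives $\mathrm{cl}_{M'}(a)\subseteq\mathrm{cl}_M(a)$. Hence $\mathrm{Mod}(\Sigma)$ contains $M$. It contains no example, and so it equals $M$.

Suppose $\mathrm{cl}_M(a)\in\mathcal D$, and put $Y=\mathrm{cl}_{M'}(a)$. Every example $b\subseteq Y$ has $\mathrm{cl}_M(b)\subseteq\mathrm{cl}_M(a)$. Its rule is therefore $b\to\mathrm{cl}_{M'}(b)$, which $Y$ satisfies. Thus $Y\in M$, and $\mathrm{cl}_M(a)\subseteq Y$. This proves (i).

If $X\in M\cap\mathcal D$, then (i) gives $\mathrm{cl}_{M'}(b)=\mathrm{cl}_M(b)\subseteq X$ for every example $b\subseteq X$. Lemma 2.1 yields (ii). For the last statement take $\mathcal D=2^V$. $\square$

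We order subsets of $V$ by cardinality, breaking ties lexicographically, and denote this order by $\prec$. The sets preceding any given set form a family closed under taking subsets.

A generation algorithm runs in *incremental polynomial time* if, for every $k$, it outputs $k$ distinct solutions, or outputs all solutions and halts, within time polynomial in $k$ and the input length. Taking $k=N+1$ shows that it then runs in polynomial total time. Time is measured on a random access machine, with $O(n)$ charged for an operation on two subsets of $V$.

## 3. Generating one minimal Horn extension

The algorithm of [14] starts with a Horn extension and improves it repeatedly. We instead add at most $t$ rules and never revise any of them.

A *cover* of $b$ in a family $L$ is an inclusion-minimal member of $L$ properly containing $b$. Finding a cover amounts to finding a terminal strong component of a directed hypergraph, a problem studied in [1]. The following adaptation of path-based search [9] suffices here.

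**Lemma 3.1.** *Let $\Sigma$ consist of at most $t$ rules with one-element conclusions, and let $L=\mathrm{Mod}(\Sigma)$. Given $b,U\in L$ with $b\subsetneq U$, a cover $C\subseteq U$ of $b$ in $L$ can be found in $O(nt)$ time.*

*Proof.* Write $y\Rightarrow z$ if $z\in\mathrm{cl}_L(b+y)$. This relation is transitive. We maintain a sequence $y_1,\dots,y_q$ of distinct elements of $U\setminus b$, divided into consecutive blocks, such that $y\Rightarrow z$ whenever $z$ is in the block of $y$ or in a later block. Initially the sequence consists of one arbitrary element.

Let $B$ be the last block. If $b\cup B\in L$, then $b\cup B$ is a cover, since $y\Rightarrow z$ for all $y,z\in B$. Otherwise $b\cup B$ violates a rule with some conclusion $z$. Then $z\in U\setminus(b\cup B)$, and $y\Rightarrow z$ for every $y\in B$. If $z$ is not in the sequence, append it as a new block. If it is, merge its block with all later blocks. Both operations preserve the invariant, and each occurs at most $n$ times.

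For each rule, maintain the number of premise elements outside $b\cup\{y_1,\dots,y_q\}$ and the least index $i$ for which $y_i$ is in the premise ($\infty$ if there is none). Also store the position of each element in the sequence. A rule can then be tested against $b\cup B$ in constant time. Each operation, including the search for a violated rule and the updates, costs $O(t)$. $\square$

In the algorithm below, an example is *open* if it satisfies all rules in the current $\Sigma$. An example that has ceased to be open never becomes open again.

**Algorithm COMPLETE**

Input: $T$ and the sets $\mathrm{cl}_G(a)$, $a\in T$, for an admissible family $G$.

Output: A solution containing $G$.

**Step 1:** Set $\Sigma:=\emptyset$.

**Step 2:** For each $a\in T$, in nondecreasing order of $|\mathrm{cl}_G(a)|$, call SETTLE$(\mathrm{cl}_G(a))$.

**Step 3:** Return $\mathrm{Mod}(\Sigma)$, represented by its anchors.

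**Procedure SETTLE$(U)$**

Scan the examples $b\subseteq U$ in nonincreasing order of cardinality. If $b$ is open when it is reached, do the following.

**Step 1:** Find a cover $C\subseteq U$ of $b$ in $\mathrm{Mod}(\Sigma)$.

**Step 2:** Choose $j\in C\setminus b$ and add $b\to j$ to $\Sigma$.

**Step 3:** If $C\ne U$, call SETTLE$(C)$.

All choices are made in a fixed deterministic way.

**Lemma 3.2.** *COMPLETE returns a solution containing $G$ in $O(nt^2)$ time.*

*Proof.* An example is no longer open once it has been scanned. In particular, the argument of a finished call contains no open example. We show that the following hold throughout the computation.

(a) $G\subseteq\mathrm{Mod}(\Sigma)$.

(b) The argument of every call made so far belongs to $\mathrm{Mod}(\Sigma)\setminus T$.

By (b), the hypotheses of Lemma 3.1 hold whenever a cover is requested.

Consider the addition of $b\to j$, with cover $C$. The argument of every active call contains $C$ and hence $j$. The argument of a finished call does not contain the open example $b$. So all arguments satisfy the new rule. Next let $\mathrm{cl}_G(a)$ be the argument of the outermost active call. We have $\mathrm{cl}_G(b)\subseteq\mathrm{cl}_G(a)$. If this inclusion were strict, the call on $\mathrm{cl}_G(b)$ would have finished, and $b$ would not be open. Thus $j\in\mathrm{cl}_G(b)$, and (a) is preserved.

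Now consider the start of a call. An outermost argument $\mathrm{cl}_G(a)$ lies in $\mathrm{Mod}(\Sigma)$ by (a), and it is not an example because $G$ is admissible. An inner argument $C$ satisfies the old rules and the rule $b\to j$ just added. If $C$ were an example, it would be open and larger than $b$. This is impossible, since the calling procedure would have scanned it before $b$. This proves (a) and (b).

Each example receives at most one rule, so there are at most $t$ rules and $2t$ calls. At the end no example is open, and $L=\mathrm{Mod}(\Sigma)$ is admissible. Every cover found is the argument of some call, and hence lies in $L$.

To prove maximality, let $M\supseteq L$ be a solution. Let $b_i\to j_i$ be the $i$th rule, $C_i$ its cover, and $L_i$ the family defined by the first $i$ rules. We show $M\subseteq L_i$ by induction, starting from $L_0=2^V$. The set $\mathrm{cl}_M(b_i)$ belongs to $L_{i-1}$ and properly contains $b_i$. It is contained in $C_i$, because $C_i\in L\subseteq M$. Since $C_i$ is a cover in $L_{i-1}$, we get $\mathrm{cl}_M(b_i)=C_i$. Thus $M$ satisfies the $i$th rule. It follows that $M=L$.

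The scan in one call takes $O(nt)$ time. For each rule, finding the cover and updating the list of open examples also take $O(nt)$ time. Finally, each anchor is obtained in $O(nt)$ time by forward chaining [7]. $\square$

**Theorem 3.1.** *Given a pdBf $(T,F)$, one can compute a Horn DNF of a minimal Horn extension, or determine that there is no Horn extension, in $O(n|T|(|F|+|T|))$ time.*

*Proof.* Compute the sets $\mathrm{cl}_F(a)$, $a\in T$, in $O(nt|F|)$ time. They show whether $F$ is admissible. If it is, apply Lemma 3.2 with $G=F$. $\square$

## 4. Generating all minimal Horn extensions

We now turn to the problem left open in [14].

**Problem ALL-MINIMAL-H-EXTENSIONS**

Input: A pdBf $(T,F)$.

Output: One Horn DNF for each minimal Horn extension of $(T,F)$.

In this section and the next, $F$ is admissible and $W(a)=\mathrm{cl}_F(a)$. Every solution $M$ satisfies

$$
a\subsetneq\mathrm{cl}_M(a)\subseteq W(a)\qquad(a\in T). \tag{4.1}
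$$

A set $X$ is *feasible* if $F\cup\{X\}$ is admissible, that is, if no example $b$ has $X\cap W(b)=b$.

### 4.1. Recovering an anchor of an unknown solution

A *seed* is a pair $(a,j)$ with $a\in T$ and $j\in W(a)\setminus a$. There are at most $nt$ seeds.

Let $K$ be an anchor of a solution $M^*$. A seed $(a,j)$ *fits* $K$ in $M^*$ if $j\in K$ and $a$ is inclusion-maximal among the examples with $\mathrm{cl}_{M^*}(a)=K$. Such a seed exists by (4.1). An example $b$ is *inner*, with respect to $K$ and $M^*$, if $\mathrm{cl}_{M^*}(b)\subsetneq K$.

The next lemma shows that $K$ is generated from a fitting seed by the rules of the inner examples. It is related to the theory of quasi-closed sets; see [21].

**Lemma 4.1.** *Let $(a,j)$ fit $K$ in $M^*$, and let $a+j\subseteq X\subseteq K$.*

(i) *Every example $b$ with $X\cap\mathrm{cl}_{M^*}(b)=b$ is inner and has $\mathrm{cl}_{M^*}(b)\not\subseteq X$.*

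(ii) *If $X\ne K$, such an example exists.*

*Proof.* (i) Since $b\subseteq K$, we have $\mathrm{cl}_{M^*}(b)\subseteq K$. Equality would give $b=X\supsetneq a$, contrary to the maximality of $a$. Also $\mathrm{cl}_{M^*}(b)\not\subseteq X$, since $\mathrm{cl}_{M^*}(b)\ne b$.

(ii) From $a\subseteq X\subsetneq\mathrm{cl}_{M^*}(a)$ we get $X\notin M^*$. Hence $M^*\cup\{X\}$ is not admissible, and (2.1) applies. $\square$

Suppose that we know a solution $M$ that agrees with $M^*$ on the inner examples. We cannot simply close $a+j$ under the rules of $M$, because the remaining rules may lead outside $K$. Nor do we know which examples are inner. The following procedure therefore branches on which rules to use.

To *fire* an example $b\subseteq Y$ means to replace $Y$ by $Y\cup\mathrm{cl}_M(b)$. The *run* for $M$ and $(a,j)$ is the execution of BRANCH$(a+j,\emptyset)$. Examples are always considered in a fixed order.

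**Procedure BRANCH$(Y,E)$**

**Step 1:** While some example $b$ satisfies $Y\cap W(b)=b$, fire the first such $b$.

**Step 2:** If $\mathrm{cl}_M(e)\subseteq Y$ for some $e\in E$, return. Otherwise report $Y$.

**Step 3:** Let $b_1,\dots,b_r$ be the examples $b\notin E$ with $b\subseteq Y$ and $\mathrm{cl}_M(b)\not\subseteq Y$. For $i=1,\dots,r$, call
$$\text{BRANCH}\bigl(Y\cup\mathrm{cl}_M(b_i),\ E\cup\{b_1,\dots,b_{i-1}\}\bigr).$$

**Lemma 4.2.** *The sets reported in a run are distinct and feasible, and each is obtained from $a+j$ by a sequence of firings. A run reports at least one set and uses polynomial space. At any moment when it has reported $s\ge1$ sets, it has spent $O(snt^2)$ time.*

*Proof.* By (4.1), each firing in Step 1 enlarges $Y$, and the same example cannot be fired there twice. When this step ends, $Y$ is feasible. The recursion depth is at most $n$, since each subcall receives a larger set.

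Every set reported during the $i$th subcall contains $\mathrm{cl}_M(b_i)$. By Step 2 it contains no $\mathrm{cl}_M(b_h)$ with $h<i$. The set $Y$ itself contains none of the sets $\mathrm{cl}_M(b_i)$. Distinctness follows by induction on the recursion tree.

Maintain the counters $|b\setminus Y|$ and $|(Y\cap W(b))\setminus b|$ for all $b\in T$. Step 1 has at most $\min(n,t)$ iterations and adds at most $n$ elements, so it takes $O(nt)$ time. The rest of a call also takes $O(nt)$ time if the preparation of a subcall is charged to that subcall. The first call reports a set. Only reporting calls make subcalls, at most $t$ each. Thus at most $1+st$ calls have been made. $\square$

**Lemma 4.3.** *Let $K$ be an anchor of a solution $M^*$, and let $(a,j)$ fit $K$ in $M^*$. If a solution $M$ contains all anchors of $M^*$ that are proper subsets of $K$, then the run for $M$ and $(a,j)$ reports $K$.*

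*Proof.* Apply Lemma 2.2(i) to $M^*$ and $M$, with $\mathcal D$ the family of proper subsets of $K$. It gives $\mathrm{cl}_M(b)=\mathrm{cl}_{M^*}(b)$ for every inner example $b$.

Say that a call BRANCH$(Y,E)$ is *good* if $a+j\subseteq Y\subseteq K$ and $\mathrm{cl}_M(e)\not\subseteq K$ for all $e\in E$. The first call is good.

Consider a good call. If $Y\cap W(b)=b$, then $Y\cap\mathrm{cl}_{M^*}(b)=b$ by (4.1), and $b$ is inner by Lemma 4.1(i). Hence Step 1 keeps $Y$ inside $K$, and Step 2 reports $Y$.

If $Y\ne K$, Lemma 4.1 provides an inner example $b\subseteq Y$ with $\mathrm{cl}_M(b)\not\subseteq Y$. Since $\mathrm{cl}_M(b)\subseteq K$, it is not in $E$, and so it occurs among $b_1,\dots,b_r$. Take the least $i$ with $\mathrm{cl}_M(b_i)\subseteq K$. The $i$th subcall is good and receives a set larger than $Y$. Repeating this argument, we reach a call that reports $K$. $\square$

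### 4.2. Moving between solutions

Let $M$ be a solution and $X$ a feasible set. An anchor $Y$ of $M$ is *safe for $X$* if $Y\cap X\in M$. Put

$$
G(M,X)=F\cup\{X\}\cup\{Y\mid Y\text{ is an anchor of }M\text{ that is safe for }X\}.
$$

**Lemma 4.4.** *The family $G(M,X)$ is admissible.*

*Proof.* Consider an intersection of some of its members. If $X$ is not used, the intersection lies in $M$. If $X$ and a safe anchor $Y$ are both used, replace them by $X\cap Y\in M$; again the intersection lies in $M$. In the remaining case only members of $F\cup\{X\}$ are used, and $X$ is feasible. In no case is the intersection an example. $\square$

Let $M\oplus X$ be the solution that COMPLETE returns for $G(M,X)$. The safe anchors can be found in $O(nt^2)$ time. Given the sets $W(b)$, the input to COMPLETE can be prepared within the same bound, since at most $t+1$ sets have been added to $F$. Thus $M\oplus X$ is computed in $O(nt^2)$ time.

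The following lemma allows us to charge a long run to the output.

**Lemma 4.5.** *If the run for $M$ and $(a,j)$ reports $X$, then $\mathrm{cl}_{M\oplus X}(a+j)=X$. Consequently, different sets reported in one run give different solutions.*

*Proof.* Put $M'=M\oplus X$. Every anchor of $M$ contained in $X$ is safe for $X$, and hence belongs to $M'$. By Lemma 2.2(i) with $\mathcal D=2^X$, we have $\mathrm{cl}_{M'}(b)=\mathrm{cl}_M(b)$ for every example $b$ fired on the way from $a+j$ to $X$. Induction along these firings shows that any member of $M'$ containing $a+j$ contains $X$. Finally, $X\in M'$. $\square$

We also need to know that a move preserves the progress already made.

**Lemma 4.6.** *Let $K$ be an anchor of a solution $M^*$, and suppose that a solution $M$ contains all anchors of $M^*$ preceding $K$. Then each of them is an anchor of $M$ that is safe for $K$.*

*Proof.* Apply Lemma 2.2 to $M^*$ and $M$ with $\mathcal D=\{Y\mid Y\prec K\}$. Let $Y\prec K$ be an anchor of $M^*$. By (i), it is an anchor of $M$. The set $Y\cap K$ lies in $M^*\cap\mathcal D$, and hence in $M$ by (ii). $\square$

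**Algorithm GENERATE-ALL**

Input: A pdBf $(T,F)$.

Output: All minimal Horn extensions of $(T,F)$.

**Step 1:** Compute the sets $W(a)$. Halt if $F$ is not admissible. Otherwise compute a solution by COMPLETE, output it, and insert it into an empty dictionary and an empty queue.

**Step 2:** Halt if the queue is empty. Otherwise remove a solution $M$ from it.

**Step 3:** For each seed $(a,j)$, execute the run for $M$ and $(a,j)$. As soon as a set $X$ is reported, compute $M\oplus X$. If this solution is not in the dictionary, output it and insert it into the dictionary and the queue. When all seeds have been treated, go to Step 2.

**Theorem 4.1.** *GENERATE-ALL outputs every minimal Horn extension of $(T,F)$ exactly once, and nothing else. For every $k\ge1$, within*
$$O(n|T||F|+k^2n^2|T|^3)$$
*time it has either output $k$ extensions or halted. In particular, ALL-MINIMAL-H-EXTENSIONS is solvable in incremental polynomial time, and hence in polynomial total time.*

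*Proof.* Every output is a solution by Lemmas 3.2, 4.2, and 4.4. The dictionary prevents repetitions, and so the algorithm terminates.

Let $M^*$ be any solution, with distinct anchors $K_1\prec\cdots\prec K_r$. Among the solutions output, choose $M$ containing $K_1,\dots,K_h$ with $h$ as large as possible. Suppose that $h<r$, and put $K=K_{h+1}$. By Lemma 4.3, some run for $M$ reports $K$, so $M\oplus K$ is output at some time. It contains $K$, and by Lemma 4.6 it contains $K_1,\dots,K_h$. This contradicts the choice of $M$. Hence $h=r$, and $M=M^*$ by Lemma 2.2.

Step 1 takes $O(nt|F|+nt^2)$ time. Consider the remaining computation up to the $k$th output, or to the end if there are fewer than $k$ outputs. At most $k$ solutions leave the queue, and so at most $knt$ runs are started. By Lemma 4.5, each run reports at most $k$ sets during this period. Each report accounts for $O(nt^2)$ time in BRANCH and in the computation of $M\oplus X$. If the dictionary is a trie on the lists of anchors, an access takes $O(nt)$ time. The total for Steps 2 and 3 is $O(k^2n^2t^3)$. $\square$

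For $k=2$ this recovers the time bound of [14, Theorem 5.4] for testing uniqueness.

**Example 4.1.** Writing sets as strings of elements, let $n=4$, $T=\{123,34,24\}$, and $F=\{3,12,23\}$, as in [14, Example 2.1]. All sets $W(a)$ equal $V$. COMPLETE first adds $123\to4$. If it chooses the cover $134$ of $34$, it adds $34\to1$, and then necessarily $24\to1$. The resulting solution $M$ has anchors $1234$, $134$, and $124$. The run for the seed $(34,2)$ first reports $X=234$, for which no anchor is safe. The solution $M\oplus X$ has the rules $123\to4$, $34\to2$, and $24\to3$. These are the two minimal Horn extensions of this pdBf.

**Corollary 4.1.** *Let $d=\max_{a\in T}|W(a)\setminus a|$. After $O(n|T||F|)$ preprocessing, the minimal Horn extensions can be generated with delay $O(d2^dn|T|^3)$. The delay is polynomial when $d=O(\log(n|T|))$.*

*Proof.* Since $W(a)$ belongs to every solution, the sets reported for a seed $(a,j)$ lie between $a$ and $W(a)$. Thus there are at most $dt$ seeds and at most $2^d$ reports per run. Modify GENERATE-ALL to output each solution when it leaves the queue. $\square$

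## 5. Generation in polynomial space

The dictionary in GENERATE-ALL can be exponentially large. We eliminate it by reverse search [2], with a parent rule based on lexicographic completion as in [10, 15]. Since our ground set $2^V$ is exponentially large, we must first show that this completion is computable in polynomial time.

Say that a solution $M$ is *earlier* than a different solution $M'$ if the $\prec$-first set in their symmetric difference belongs to $M$. This is a linear order. For an admissible family $G$, let $\lambda(G)$ be the earliest solution containing $G$. Clearly,

$$
G\subseteq G'\subseteq\lambda(G)\quad\Longrightarrow\quad\lambda(G')=\lambda(G). \tag{5.1}
$$

**Lemma 5.1.** *Let $M=\lambda(G)$ and $K\subseteq V$. Suppose that an admissible family $G'\supseteq G$ contains all anchors of $M$ preceding $K$. Then every member of $G'$ preceding $K$ belongs to $M$.*

*Proof.* Take a solution $M'\supseteq G'$. By Lemma 2.2(ii), it contains every member of $M$ preceding $K$. If it contained any additional set preceding $K$, it would be earlier than $M$. This is impossible because $M'\supseteq G$. $\square$

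**Lemma 5.2.** *The solution $\lambda(G)$ can be computed in time polynomial in $n$, $t$, and $|G|$.*

*Proof.* Let $M=\lambda(G)$ have distinct anchors $K_1\prec\cdots\prec K_r$, and suppose that $K_1,\dots,K_{i-1}$ are known. If an example $b$ is contained in one of them, then $\mathrm{cl}_M(b)$ is the first of them that contains $b$. Call such an example *resolved*. The closure of an unresolved example is one of $K_i,\dots,K_r$. If all examples are resolved, we are done.

Otherwise call a set $Y$ *eligible* if it contains an unresolved example and $G\cup\{K_1,\dots,K_{i-1},Y\}$ is admissible. Eligibility can be tested in polynomial time, and $K_i$ is eligible. An eligible set $Y\prec K_i$ would belong to $M$ by Lemma 5.1. It would then contain one of $K_i,\dots,K_r$, which is impossible. Hence $K_i$ is the first eligible set.

For each seed $(a,j)$, close $a+j$ under the rules $b\to\mathrm{cl}_M(b)$ of the resolved examples. For a seed that fits $K_i$, the result lies inside $K_i$. All inner examples are resolved, so Lemma 4.1 shows that the result equals $K_i$. We therefore obtain $K_i$ as the first eligible set among these at most $nt$ closures. $\square$

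Put $M_0=\lambda(F)$. Let $M^*\ne M_0$ be a solution with distinct anchors $K_1\prec\cdots\prec K_r$, and write $G_i=F\cup\{K_1,\dots,K_i\}$. By Lemma 2.2, $\lambda(G_r)=M^*$. Take the least $i$ with $\lambda(G_i)=M^*$, which is positive, and define

$$
\pi(M^*)=\lambda(G_{i-1}),\qquad \kappa(M^*)=K_i .
$$

Let $\sigma(M^*)$ be the first seed, in a fixed order, that fits $K_i$ in $M^*$. All three objects are computable in polynomial time. Since $M^*$ contains $G_{i-1}$ and differs from $\pi(M^*)$, the solution $\pi(M^*)$ is earlier than $M^*$. Thus $\pi$ is the parent function of a tree on all solutions, with root $M_0$.

For a feasible set $X$, let $G^\prec(M,X)$ consist of the members of $F$, the set $X$, and those anchors of $M$ that precede $X$ and are safe for $X$. This family is admissible by Lemma 4.4.

**Lemma 5.3.** *Let $M^*\ne M_0$, $M=\pi(M^*)$, and $K=\kappa(M^*)$. Then the run for $M$ and $\sigma(M^*)$ reports $K$, and $M^*=\lambda(G^\prec(M,K))$.*

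*Proof.* With the notation above, $M$ contains $K_1,\dots,K_{i-1}$, and so Lemma 4.3 gives the first claim. Lemma 4.6 gives $G_i\subseteq G^\prec(M,K)$. Apply Lemma 5.1 to $M^*=\lambda(G_i)$. It shows that all members of $G^\prec(M,K)$ preceding $K$ belong to $M^*$. The remaining members are $K$ and sets in $F$, which belong to $M^*$ as well. The second claim now follows from (5.1). $\square$

**Theorem 5.1.** *There is a polynomial $p$ in the input length such that ALL-MINIMAL-H-EXTENSIONS can be solved in each of the following ways:*

(i) *in polynomial space and $O((N+1)^2p)$ total time;*

(ii) *in polynomial space, with $k$ extensions output, or all output and the algorithm halted, within $O(k^4p^2)$ time for every $k\ge1$.*

*Proof.* We traverse the tree depth first. At a node $M$, execute the runs for all seeds in order. For a set $X$ reported with the seed $(a,j)$, compute $M'=\lambda(G^\prec(M,X))$. Descend to $M'$ if

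$$
M'\ne M_0,\qquad \pi(M')=M,\qquad \sigma(M')=(a,j),\qquad \kappa(M')=X.
$$

By Lemmas 4.2 and 5.3, each child of $M$ is accepted exactly once.

We keep no stack of ancestors. On leaving a finished node $M'\ne M_0$, compute $M=\pi(M')$ and replay the run for $M$ and $\sigma(M')$, ignoring its reports up to and including $\kappa(M')$. Then continue normally. Only the current node and one run have to be stored, so the space is polynomial.

There are $N$ nodes, each with at most $nt$ runs, and there are $N-1$ replays. By Lemma 4.5, each run or replay has at most $N$ reports. Outputting every node on first entry proves (i).

For (ii), let the traversal *emit* each node on first entry, and also emit $M\oplus X$ at each report that is not ignored. These emissions include all solutions, possibly with repetitions. While at most $k$ distinct solutions have been emitted, at most $k$ nodes have been entered. By Lemma 4.5, each run or replay has had at most $k$ reports during this period. Hence, for a suitable $p$, the traversal emits $k$ distinct solutions or halts within $O(k^2p)$ time.

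We remove repetitions by recomputation, a standard way of exchanging time for space in enumeration (see [18] for background). At the $s$th emission, run a second copy of the deterministic traversal through its first $s-1$ emissions. Output the current solution only if it does not occur among them. This at most squares the time bound. The counters need only polynomially many bits, because $N\le n^t$. $\square$

## 6. Limits

We finish with two simple observations. The first concerns Theorem 3.1. The *orthogonal vectors hypothesis* states that there is no $\varepsilon>0$ for which the following can be decided in $m^{2-\varepsilon}q^{O(1)}$ time: given two families $A,B$ of $m$ subsets of $\{1,\dots,q\}$, is some member of $A$ disjoint from some member of $B$? It follows from the strong exponential time hypothesis [22].

**Proposition 6.1.** *Under the orthogonal vectors hypothesis, there is no $\varepsilon>0$ for which the existence of a Horn extension can be decided in $(|T|+|F|)^{2-\varepsilon}n^{O(1)}$ time.*

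*Proof.* Let $n=q+2$ and $T=A$. For each $b\in B$, put into $F$ all sets obtained by deleting one element from $V\setminus b$. Each of them contains $q+1$ or $q+2$, so $T\cap F=\emptyset$. Also $|F|\le nm$.

If $a\in A$ is disjoint from $b\in B$, then $a$ is the intersection of the sets $(V\setminus b)\setminus\{y\}$ over $y\in V\setminus(a\cup b)$, and there is no Horn extension. If there is no disjoint pair, no member of $F$ contains an example, and $F$ is admissible. $\square$

The second observation shows an obstacle to generating the extensions by backtracking on their truth values. It uses the graph construction of [14, Theorem 5.3].

**Proposition 6.2.** *Even when $F=\emptyset$, it is #P-hard to count the minimal Horn extensions, and NP-hard to decide whether one of them is true on every vector in a given list.*

*Proof.* Given a graph on $V$, let $T$ consist of the complements of its edges. A family is admissible if and only if it avoids $T$ and, for each edge $uv$, omits at least one of $V\setminus\{u\}$ and $V\setminus\{v\}$. Hence the solutions correspond bijectively to the maximal independent sets. The vector $V\setminus\{v\}$ is true exactly when $v$ is outside the corresponding independent set. Counting maximal independent sets is #P-hard [20].

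For a CNF, take one vertex for each literal and one for each clause. Join complementary literals, and join each clause to its literals. A maximal independent set avoiding all clause vertices exists if and only if the CNF is satisfiable. This proves the second claim. $\square$

## 7. Conclusion and future research

The minimal Horn extensions of an arbitrary pdBf can be generated in incremental polynomial time, even in polynomial space. This answers the question raised in [14]. A single minimal Horn extension can be found in $O(n|T|(|F|+|T|))$ time.

It remains open whether polynomial delay is possible without the restriction in Corollary 4.1. Our total time bound is quadratic in the number of solutions because Lemma 4.5 excludes repetitions only within one run, and different runs may find the same solution.
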